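# The Price of Not Knowing Which Marginals to Cut in a Copula Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubtful parametric marginal in a copula model can be "cut" by using only its ranks. This protects inference for the copula but costs precision, and the analyst rarely knows which of the $d$ marginals need cutting. We quantify the cost of this ignorance when at most $s$ marginals are misspecified, in arbitrary ways. In every regular copula model, the excess minimax risk is at most an absolute constant times the cost of the worst cut of $k$ known marginals. Here $k$ is of order $s^2\log(ed/s^2)$ for $s\le\sqrt d$, and $d-k$ is of order $(d/s)^2$ for larger $s$. The bound is attained by a new trimmed mean of cut estimators, which also combines cut posteriors. The square of $s$ is unavoidable in every well-conditioned model. For every exchangeable model we determine the excess risk up to absolute constants. In a one-factor Gaussian copula, where cutting all marginals can inflate the variance by a factor of order $d$, full parametric efficiency is attainable if and only if $s=o(\sqrt d)$.

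## 1 Introduction

Parametric marginals in a copula model carry information about the dependence parameters when they are right, and bias them when they are wrong. Smith et al. (2025) remove the bias by cutting feedback from all marginals at once. Kock et al. (2026) make each marginal its own module, which gives $2^d$ possible cuts. They interpolate between these with one influence parameter per marginal, tuned by Bayesian optimization. They prove concentration of the resulting semi-modular posterior for fixed influence parameters, and leave the theory of their selection open.

Behind this selection problem is a basic question. When some marginals are wrong and we do not know which, how much of the information in the others can any method keep? Risk theory for semi-modular inference (Carmona and Nicholls, 2020; Frazier and Nott, 2025) concerns two modules. The related theory of Armstrong et al. (2025) is built around one restricted and one unrestricted estimator. Neither describes how the difficulty grows with the number of suspect modules.

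We answer the question with an exchange rate between unknown misspecified marginals and known cuts.

1. Any jointly asymptotically normal estimators that each cut $k$ marginals can be merged into one that tolerates $s$ unknown misspecified marginals. If $k\gg s^2\log(d/k)$ and $k\le d/2$, its risk is at most $1+o(1)$ times the largest of their variances (Theorem 1).
2. This gives a minimax upper bound for every regular copula model, with constants that depend on neither the model nor $d$. A lower bound shows that order $s^2$ cuts are needed in every well-conditioned model (Theorem 2).
3. In every exchangeable model we find the exact exchange rate, including logarithms, for all $s\le d/20$ (Theorem 3).

Section 2 sets up the problem and reviews related work. Section 3 defines the method and Section 4 states the results. Section 5 works out an example and Section 6 concludes. Assumptions and proofs are in the Appendix.

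## 2 Background

### 2.1 Copula models and multiple cuts

We observe $n$ independent vectors $y_i\in\mathbb R^d$ with copula $C(\cdot;\psi)$ and continuous marginals $G_1,\dots,G_d$. The copula family is trusted. The target is a smooth scalar $\tau=\tau(\psi)$, such as Kendall's tau or a coordinate of $\psi$. Marginal $j$ has a working model $F_j(\cdot;\eta_j)$, which need not contain $G_j$.

For $B\subseteq[d]=\{1,\dots,d\}$, an estimator or posterior for $\tau$ *cuts* $B$ if it uses the columns in $B$ only through their ranks. The posteriors for $\psi$ in Section 3.2 of Kock et al. (2026) are of this kind.

### 2.2 Known and unknown misspecification

Fix $(\psi_0,\eta_0)$. Let $V(B)$ be the efficiency bound for $\tau$ when the marginals in $B$ are nonparametric and the rest are parametric (Bickel et al., 1993, Section 4.7). Set
$$V_k=\max_{|B|=k}V(B).$$
Then $V_0$ is the parametric bound, and $V_k-V_0$ is the cost of the worst cut of $k$ known marginals.

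Let $\mathcal P_n(s,K)$ contain the distributions with $\|\psi-\psi_0\|\le K/\sqrt n$ for which there is a set $S$, $|S|\le s$, such that
$$G_j=F_j(\cdot;\eta_j),\qquad \|\eta_j-\eta_{0j}\|\le K/\sqrt n\qquad(j\notin S).$$
The marginals in $S$ are arbitrary continuous distributions, near to or far from the working models. The local asymptotic minimax risk is
$$R_s=\sup_K\ \limsup_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P_n(s,K)}n\,\mathbb E_P\{\hat\tau-\tau(\psi)\}^2 .$$
The infimum is over all estimators, possibly randomized. It therefore covers every data-driven choice of cuts or influence parameters.

### 2.3 Related work

The closest sharp results concern independent Gaussian coordinates. Collier et al. (2017) obtain the rate $s^2\log(1+d/s^2)$ for the sum of a sparse vector. Kotekal and Gao (2024) obtain the rate $s^2/\{d^2\log(es^2/d)\}$ for a common mean with $\sqrt d<s\le d/4$ shifted coordinates, and credit independent work of Carpentier and Verzelen. Our lower bounds adapt the mixture arguments of these papers and the moment matching of Cai and Low (2011). The use of characteristic functions in Lemma 5 follows Kotekal and Gao.

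Combining estimators over subsets of suspect sources is familiar for invalid instruments (Kang et al., 2022) and attacked sensors (Mo and Sinopoli, 2015; Nakahira and Mo, 2018). Mo and Sinopoli use a min–max form. The interleaving inequality in Lemma 1 is of the kind behind the shifted inverse mechanism in differential privacy (Fang et al., 2022; Linder et al., 2025; Steinke and Steinke, 2026).

Controlling all subset estimators simultaneously costs a union bound, which here multiplies the variance by order $s\log(d/s)$. We avoid that factor by averaging over many levels of a min–max hierarchy and applying Gaussian concentration to the average.

## 3 Trimmed cuts for copula models with misspecified marginals

### 3.1 Combining multiple cuts

Fix $4\le k<d$ and put
$$q=\lfloor k/4\rfloor,\qquad \Lambda=k\log(4d/k-3),\qquad \nu=\left\lceil\binom dk e^{-\Lambda}\right\rceil .$$
Let $g=(g_B)_{|B|=k}$ be a real array. For $|A|\le 3q$, let $m_A(g)$ be the $\nu$th smallest entry among those with $B\supseteq A$. Lemma 1 shows that there are enough such entries. Define
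$$M_r(g)=\max_{|A|\le r}m_A(g),\qquad T(g)=\frac1{2(q+1)}\sum_{r=q}^{2q}\{M_r(g)-M_r(-g)\}.\tag{1}$$
The numbers $M_0\le M_1\le\cdots$ behave like order statistics. One misspecified marginal can corrupt most entries of $g$, but it moves this sequence by at most one place.

Given estimators $\hat\tau_B$ that cut $B$, the *trimmed cut estimator* is $\hat\tau=T((\hat\tau_B)_B)$. It needs no variances, covariances or specification tests.

Given cut posteriors with quantile functions $Q_B$, the *trimmed cut posterior* has quantile function $Q(u)=T((Q_B(u))_B)$. This is a quantile function because $T$ is continuous and nondecreasing.

### 3.2 Influence parameters and computation

Evaluating (1) generally requires all $\binom dk$ cuts. It simplifies when they are additive,
$$g_B=g_0+\sum_{j\notin B}D_j,$$
as efficient cuts in an exchangeable model are to first order (Appendix B.3).

Suppose also that $k\le d/2$. Then $\nu=1$, by the bounds $\binom dk\le(ed/k)^k$ for $d/k\ge3$ and $\binom dk\le2^d$ otherwise. With $D_{(1)}\le\dots\le D_{(d)}$,
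$$M_r(g)=g_0+\sum_{i=r+1}^{r+d-k}D_{(i)},\qquad T(g)=g_0+\sum_{j=1}^d\gamma_jD_j .$$
The weight $\gamma_j\in[0,1]$ depends only on the rank of $D_j$. The $q$ most extreme marginals on each side are fully cut, the central ones are uncut, and those between are partially cut. Influence parameters are thus obtained by sorting.

## 4 Theoretical behavior of trimmed cuts

Limits are taken as $n\to\infty$ with $d$ fixed. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ and $\lesssim$ are absolute. Write
$$\varepsilon_{s,k}=\left\{\frac{s^2}{k}\log\left(\frac{4d}k-3\right)\right\}^{1/2}.$$

### 4.1 Risk and coverage

The first result assumes nothing about the behavior of the cut estimators under misspecification.

**Theorem 1.** *Let $s\ge1$ and $4s\le k<d$. Suppose that, under the correctly specified model at $(\psi,\eta)$, the array $\sqrt n(\hat\tau_B-\tau)_B$ converges in law to $N(0,\Gamma)$, where $\Gamma_{BB}\le v$ for some $v>0$. Let $\mathcal M$ contain all distributions obtained by replacing at most $s$ marginals with arbitrary continuous ones.*

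*(i) For every $K<\infty$,*
$$\limsup_n\sup_{P\in\mathcal M}\mathbb E_P\min\{n(\hat\tau-\tau)^2,K\}\le(1+17\varepsilon_{s,k})^2v .$$

*(ii) Let $z\ge0$. Suppose that under the correctly specified model $Q_B(\Phi(z))=\hat\tau_B+z\sigma_B/\sqrt n+o_P(n^{-1/2})$, where $\Gamma_{BB}\le\sigma_B^2\le v$. Then for every $\delta>0$,*
$$\limsup_n\sup_{P\in\mathcal M}P\left\{\tau>Q(\Phi(z))+\delta\sqrt{v/n}\right\}\le1-\Phi(z)+\frac{(17+5z)^2\varepsilon_{s,k}^2}{\delta^2}.$$
*The symmetric statement holds for lower quantiles.*

Part (ii) says that calibration of the cut posteriors is inherited, conservatively, as $\varepsilon_{s,k}\to0$. Posteriors based on a pseudo likelihood may first need rescaling by the sandwich variance of Genest et al. (1995).

### 4.2 Minimax results

Let $k(s)$ be the smallest $k$ with $\min(4s,d)\le k\le d$ and $\varepsilon_{s,k}\le1$. Substitution gives
$$k(s)\le\lceil4s^2\log(ed/s^2)\rceil\quad(s\le\sqrt d),\qquad d-k(s)\ge\left\lfloor\frac{d^2}{8s^2}\right\rfloor\quad(\sqrt d\le s\le d/5).$$
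Let $\kappa$ be the condition number of the efficient information for departures from the parametric marginals, defined in Appendix B.1. For a Gaussian copula it is at most the condition number of the correlation matrix.

**Theorem 2.** *Under Assumptions 1–2 in Appendix B, for $1\le s\le d$ and $\min(4s,d)\le k\le d$,*
$$R_s-V_0\le(1+17\varepsilon_{s,k})^2(V_k-V_0).\tag{2}$$
*Moreover,*
$$\frac c\kappa\left(V_{\min(s^2,d)}-V_0\right)\le R_s-V_0\le324\left(V_{k(s)}-V_0\right).\tag{3}$$

Call the model *exchangeable* if every $C(\cdot;\psi)$ is symmetric and the marginal families have the same score space on the uniform scale. Examples are Archimedean or equicorrelated elliptical copulas with marginals from one location–scale family. Each marginal has its own parameters. Put
$$\rho=\frac{s^2}d,\qquad\omega_s=\rho\,\frac{\log(e+1/\rho)}{\log(e+\rho)},\qquad k^*=\left\lceil\frac{d\,\omega_s}{1+\omega_s}\right\rceil .$$

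**Theorem 3.** *In every exchangeable model satisfying Assumptions 1–2, for $1\le s\le d/20$,*
$$R_s-V_0\asymp V_{k^*}-V_0 .$$

### 4.3 Interpretation of results

In an exchangeable model, not knowing which $s$ marginals are wrong has the following price, whatever the copula family or the strength of dependence.

| Misspecified marginals | Equivalent known cut, in order of magnitude |
|---|---|
| $s\le\sqrt d$ | cut $s^2\log(ed/s^2)$ marginals |
| $\sqrt d<s\le d/20$ | keep only $(d/s)^2\log(es^2/d)$ marginals |

For example, when one marginal in twenty may be wrong, $d$ parametric marginals are worth about $\log d$ trusted ones.

The square has a simple source. Cutting $k$ marginals introduces $k$ errors that partly cancel, with total size of order $\sqrt k$. By contrast, $s$ barely undetectable misspecifications can all push in the same direction.

The lower bounds apply to semi-modular inference with any utility function and any search method. In exchangeable models they are attained without a search: the rules in the proof take $O(d\log d)$ operations on $d+1$ summary statistics.

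## 5 A one-factor Gaussian copula

Consider the equicorrelated Gaussian copula with $\tau=\psi\in(0,1)$. Suppose the marginal families share a score space that contains no polynomial of degree exactly two in $\Phi^{-1}(u)$. This covers exponential marginals and location–scale Student $t$ marginals. It excludes normal marginals with free variances, for which $V_0=V_d$ (Hoff et al., 2014).

**Corollary 1.** *For all large $d$, $1\le k<d$ and $1\le s\le d/20$, with constants depending only on $\psi_0$ and the marginal family,*
$$V_0\asymp\frac1d,\qquad V_d\asymp1,\qquad\frac{V_k}{V_0}-1\asymp\frac k{d-k},\qquad\frac{R_s}{V_0}-1\asymp\omega_s .$$

Cutting everything thus loses a factor of order $d$, whereas $R_s/V_0\to1$ exactly when $s=o(\sqrt d)$. Even at $s=d/20$ the risk is of order $1/\log d$, which beats the full cut by an unbounded factor.

The example also limits any improvement of the universal bound in (3). For $s\le\sqrt d$, the order of $k(s)$ cannot be reduced. For $\sqrt d<s\le d/20$, the order of $d-k(s)$ can grow by at most the factor $\log(es^2/d)$.

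## 6 Conclusion

Protection against $s$ unknown misspecified marginals costs about as much as cutting $s^2$ known ones. The upper bound holds in every regular copula model, and the rate is exact in exchangeable models. Lemmas 1 and 2 use no copula structure, so they also apply to other models with many suspect modules.

The method needs an upper bound on $s$ and can be exponentially expensive outside the additive case. The efficient cuts used to prove Theorems 2 and 3 are tuned to $(\psi_0,\eta_0)$, as the definition of $R_s$ allows, although Theorem 1 needs no such tuning. We do not know whether the logarithmic gain of Theorem 3 for $s\gg\sqrt d$ is available in every model.

# Appendix

## A Properties of the trimmed cut

Let $Z(g)$ be the $\nu$th largest of the numbers $|g_B|$.

**Lemma 1.** *The map $T$ is well defined, odd and nondecreasing, and $T(g+t\mathbf 1)=T(g)+t$. Hence it is 1-Lipschitz in the supremum norm. If $|S|\le s\le q$ and $g_B=g'_B$ for all $B\supseteq S$, then*
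$$|T(g)-T(g')|\le(8s/k)\,Z(g').$$

*Proof.* Since $4\le k<d$, we have $\Lambda\ge k\log(1+4/k)\ge4\log2$. For $i<3q$ we have $(d-i)/(k-i)\le4d/k-3$. Each $A$ with $|A|\le3q$ therefore lies in at least
$$\binom dk\prod_{i=0}^{3q-1}\frac{k-i}{d-i}\ge\binom dke^{-3\Lambda/4}\ge2\binom dke^{-\Lambda}>2\nu-2$$
sets $B$. Thus $m_A$ is defined, at least $\nu$ entries are $\le m_A$, and at least $\nu$ are $\ge m_A$. It follows that $|m_A(g')|\le Z(g')$. The first assertions now follow from (1).

The value $m_A$ is nondecreasing in $A$. For $|A|\le r\le3q-s$, this gives
$$m_A(g)\le m_{A\cup S}(g)=m_{A\cup S}(g')\le M_{r+s}(g').$$
The same holds with $g$ and $g'$ exchanged, so
$$M_{r-s}(g')\le M_r(g)\le M_{r+s}(g')\qquad(q\le r\le2q).$$
Subtract $M_r(g')$ and sum over $r$. On either side, each increment $M_{i+1}(g')-M_i(g')$ occurs at most $s$ times. Hence
$$\Big|\sum_{r=q}^{2q}\{M_r(g)-M_r(g')\}\Big|\le s\{M_{3q}(g')-M_0(g')\}\le2sZ(g').$$
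Apply this also to $-g$ and $-g'$, and use $q+1>k/4$. ∎

**Lemma 2.** *Let $\xi\sim N(0,\Gamma)$ with $\Gamma_{BB}\le\sigma_B^2\le v$, and let $z\ge0$. Then*
$$\mathbb E\,T(\xi)^2\le v,\qquad P\{T(\xi+z\sigma)\ge0\}\ge\Phi(z),\qquad\mathbb E\{(8s/k)Z(\xi)\}^2\le17^2\varepsilon_{s,k}^2v .$$

*Proof.* We use two properties of a standard normal vector $w$ (Ledoux, 2001). An $L$-Lipschitz function of $w$ has variance at most $L^2$. The $z$-neighborhood of a closed set of probability at least $1/2$ has probability at least $\Phi(z)$.

Write $\xi=\Gamma^{1/2}w$. The function $T(\Gamma^{1/2}w)$ is odd and $\sqrt v$-Lipschitz, which gives the first claim.

If $\|w-w'\|\le z$, then $\Gamma^{1/2}w+z\sigma\ge\Gamma^{1/2}w'$ coordinatewise. Applying the neighborhood bound to $\{w':T(\Gamma^{1/2}w')\ge0\}$ gives the second claim.

Finally, $\nu e^{Z(\xi)^2/4v}\le\sum_Be^{\xi_B^2/4v}$, and each summand has mean at most $\sqrt2$. By Jensen's inequality,
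$$\mathbb EZ(\xi)^2\le4v(\Lambda+\tfrac12\log2)\le4.5\,v\Lambda.$$
Now use $\varepsilon_{s,k}^2=s^2\Lambda/k^2$ and $64\times4.5<17^2$. ∎

**Proof of Theorem 1.** Draw $U_i\sim C(\cdot;\psi)$. Set $y_{ij}=G_j^{-1}(U_{ij})$ and $y^\circ_{ij}=F_j^{-1}(U_{ij};\eta_j)$. These data sets have the same ranks and agree outside the misspecified columns $S$. Any procedure that cuts $B\supseteq S$ gives the same answer on both.

Let $\xi_n=\sqrt n(\hat\tau_B(y^\circ)-\tau)_B$. Lemma 1 gives
$$\sqrt n|\hat\tau-\tau|\le|T(\xi_n)|+(8s/k)Z(\xi_n).$$
The right side does not depend on $P\in\mathcal M$ and is continuous in $\xi_n$. Lemma 2 and Minkowski's inequality prove (i).

Likewise,
$$\sqrt n\{Q(\Phi(z))-\tau\}\ge T(\xi_n')-(8s/k)Z(\xi_n'),$$
where $\xi'_n$ depends only on $y^\circ$ and converges in law to $\xi+z\sigma$. We have $Z(\xi+z\sigma)\le Z(\xi)+z\sqrt v$ and $8s/k=8\varepsilon_{s,k}/\sqrt\Lambda\le5\varepsilon_{s,k}$. The portmanteau theorem, Lemma 2 and Markov's inequality prove (ii). Lower quantiles follow by oddness. ∎

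## B Theory

### B.1 Assumptions and the limit experiment

Let $c_0$ be the copula density at $\psi_0$, let $U\sim c_0$, and put $\ell_j=\partial_j\log c_0$.

**Assumption 1.** The density $c_0$ is positive and continuously differentiable on $(0,1)^d$. For some $K_0<\infty$ and all $j$,
$$\mathbb E\{\ell_j(U)^2\mid U_j=u\}\le K_0/\{u(1-u)\}^2.$$

**Assumption 2.** The point $(\psi_0,\eta_0)$ is interior, and $\tau$ is differentiable at $\psi_0$. The copula family is differentiable in quadratic mean at $\psi_0$, with score $\dot\ell$ and nonsingular information. Each marginal family consists of mutually absolutely continuous distributions with densities, and is differentiable in quadratic mean at $\eta_{0j}$.

Assumption 1 is the usual boundary condition of copula efficiency theory. Segers et al. (2014, equation (2.10)) verify it for Gaussian copulas.

Let $L_0^2$ and $\mathcal H$ be the centered functions in $L^2(0,1)$ and $L^2(c_0)$, respectively. Let $\mathcal S_j\subset L_0^2$ be the span of the scores for $\eta_j$, written as functions of $u=F_j(y;\eta_{0j})$. For $h\in L_0^2$ and $H(u)=\int_0^uh$, define
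$$(O_jh)(u)=h(u_j)+\ell_j(u)H(u_j).$$
The next lemma is a version of the calculations in Bickel et al. (1993, Section 4.7).

**Lemma 3.** *(i) The operator $O_j:L_0^2\to\mathcal H$ is bounded, and for $f\in C^1([0,1]^d)$,*
$$\mathbb E(f\,O_jh)=-\mathbb E\{\partial_jf(U)H(U_j)\}.\tag{4}$$
*If $\theta=t^\top\dot\ell+\sum_jO_jh_j$, then $\mathbb E(\theta\mid U_j)=h_j(U_j)$.*

*(ii) Let $\psi=\psi_0+xt$. Let marginal $j$ have a positive density $g_{j,x}$ on the uniform scale, with $(\sqrt{g_{j,x}}-1)/x\to h_j/2$ in $L^2$ as $x\downarrow0$. Then the joint path is differentiable in quadratic mean with score $\theta$.*

*Proof.* (i) Boundedness follows from Assumption 1 and Hardy's inequality. Since $c_0O_jh=\partial_j(c_0H)$, integration by parts gives (4) for smooth compactly supported $H$. Density gives it for all $h$.

Taking $f$ to depend on $u_l$ alone shows that $\mathbb E(O_jh\mid U_l)=1\{j=l\}h(U_j)$. Also $\mathbb E(\dot\ell\mid U_l)=0$, because every copula has uniform marginals.

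(ii) Let $G_{j,x}$ be the distribution function of $g_{j,x}$. Let $A_{j,x}$ be the operator that substitutes $G_{j,x}(u_j)$ for $u_j$ and multiplies by $\sqrt{g_{j,x}(u_j)}$. It is an isometry of $L^2(du)$. It converges strongly to the identity, as one checks on continuous functions. The joint root density is $A_{1,x}\cdots A_{d,x}$ applied to the root copula density. By telescoping, it suffices to differentiate $A_{j,x}\sqrt{c_0}$. We drop the index $j$.

View $\sqrt{c_0}$ as a curve $u\mapsto\zeta(u)$ of unit vectors in $L^2$ of the other coordinates. By Assumption 1 it is locally Lipschitz. With a constant depending on $K_0$,
$$\|\zeta(u')-\zeta(u)\|\le C\min(1,|u'-u|/u)\qquad(u\le1/2).$$
Put $w_x=(\sqrt{g_x}-1)/x$. The difference quotient is
$$w_x\,\zeta(G_x)+\{\zeta(G_x)-\zeta\}/x .$$
The first term tends to $h\zeta/2$ in $L^2$. The second tends to $H\zeta'$ almost everywhere. On $(0,1/2]$ its norm is at most
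$$\frac{2C}u\Big|\int_0^uw_x\Big|+\frac Cx\min\Big(1,\frac{x^2}u\int_0^uw_x^2\Big).$$
The first summand converges in $L^2$ by Hardy's inequality. The square of the second integrates to at most $2C^2\int_0^{u_0}w_x^2$ over $(0,u_0)$, and to $O(x^2)$ over $(u_0,1/2)$. It therefore tends to zero in $L^2$.

The interval $[1/2,1)$ is treated symmetrically. Vitali's theorem gives convergence in $L^2$ to $h\zeta/2+H\zeta'=\frac12\sqrt{c_0}\,O_jh$. ∎

Let $\mathcal T_B$ consist of all $\theta=t^\top\dot\ell+\sum_jO_jh_j$ with $h_j\in\mathcal S_j$ for $j\notin B$. By Lemma 3, the $h_j$ and then $t$ are continuous linear functions of $\theta$. Hence $\mathcal T_B$ is closed, and $\dot\tau(\theta)=\nabla\tau(\psi_0)^\top t$ is a bounded functional.

The representer $\phi_B\in\mathcal T_B$ of $\dot\tau$ is the efficient influence function, and $V(B)=\|\phi_B\|^2$. Note that
$$\phi_B-\phi_\emptyset\perp\mathcal T_\emptyset,\qquad\|\phi_B-\phi_\emptyset\|^2=V(B)-V_0.\tag{5}$$
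Let $\theta_j(h)$ be the component of $O_jh$ orthogonal to $\mathcal T_\emptyset$. Then
$$V(B)-V_0=\sup\Big\{\dot\tau(\theta)^2/\|\theta\|^2:\ 0\ne\theta=\sum_{j\in B}\theta_j(h_j)\Big\}.\tag{6}$$
Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $\|\sum_j\theta_j(h_j)\|^2$ over $h_j\perp\mathcal S_j$ with $\sum_j\|h_j\|^2=1$. Conditioning on $U_j$ gives
$$\Big\|\sum_l\theta_l(h_l)\Big\|\ge\max_j\|h_j\|\qquad(h_j\perp\mathcal S_j),\tag{7}$$
so $\lambda_->0$. Define $\kappa=\lambda_+/\lambda_-$.

In the *limit experiment* we observe $X(\phi)=\langle\phi,\theta\rangle+W(\phi)$ for all $\phi\in\mathcal H$. Here $W$ is a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$, and $\theta\in\Theta_s=\bigcup_{|S|\le s}\mathcal T_S$.

**Lemma 4.** *(i) For any $\phi_1,\dots,\phi_N\in\mathcal H$ and any Lipschitz function $\Xi$,*
$$R_s\le\sup_{\theta\in\Theta_s}\mathbb E_\theta\{\Xi(X(\phi_1),\dots,X(\phi_N))-\dot\tau(\theta)\}^2 .$$
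*(ii) The quantity $R_s-V_0$ is at least the Bayes risk for $\dot\tau(\theta)$ under any finitely supported prior on vectors $\sum_{j\in S}\theta_j(h_j)$ with $|S|\le s$.*

*Proof.* Part (i) needs an argument because the misspecified marginals need not be local.

**Step 1: separating ranks from marginals.** Put $\Pi\phi=\phi-\sum_j(O_j^*\phi)(U_j)$. This operator is bounded, and by Lemma 3 its range is orthogonal to every $O_jh$. Let $a_j$ be a vector listing an orthonormal basis of the span of $O_j^*\phi_1,\dots,O_j^*\phi_N$. We may regard $\Xi$ as a Lipschitz function of the blocks
$$X_0=(X(\Pi\phi_l))_l,\qquad X_j=X(a_j(U_j))\quad(j\in[d]).$$
The mean of $X_0$ depends only on $t$. The mean of $X_j$ is $\langle a_j,h_j\rangle$, which can be any vector when $j\in S$.

**Step 2: sample versions.** Fix $K$ and $\delta>0$. Choose centered $f_l\in C^2([0,1]^d)$ with $\|\Pi f_l-\Pi\phi_l\|\le\delta$. Choose centered $\tilde a_j$, continuous on $[0,1]$, within $\delta$ of $a_j$ in $L^2$.

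Let $\hat U_i$ be the $i$th rank vector divided by $n$. Let $\hat\Delta_j$ be the Kolmogorov distance between the empirical distribution of column $j$ and $F_j(\cdot;\eta_{0j})$. With independent standard normal vectors $N_j$, define
$$X_{0n}=\Big(\frac1{\sqrt n}\sum_if_l(\hat U_i)\Big)_l,\qquad X_{jn}=\frac1{\sqrt n}\sum_i\tilde a_j\{F_j(y_{ij};\eta_{0j})\}+n^{1/4}\hat\Delta_jN_j .$$
By (4),
$$O_j^*f(u)=-\mathbb E[\partial_jf(U)(1\{u\le U_j\}-U_j)].$$
A Taylor expansion and the Hájek projection of a bounded V-statistic therefore give
$$X_{0n}=\Big(n^{-1/2}\sum_i\Pi f_l(U_i)\Big)_l+o_P(1),\qquad U_{ij}=G_j(y_{ij}).$$
This holds under $\psi_0$, and by contiguity under local values of $\psi$.

**Step 3: arbitrary marginals.** Take any sequence $P_n\in\mathcal P_n(s,K)$. Pass to a subsequence along which $S$ is fixed, the local parameters converge, and each $\Delta_{jn}=\|G_j-F_j(\cdot;\eta_{0j})\|_\infty$ converges. Let $t$ be the limit of $\sqrt n(\psi-\psi_0)$. Since $\hat\Delta_j=\Delta_{jn}+O_P(n^{-1/2})$,
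$$X_{jn}=n^{-1/2}\sum_i\tilde a_j(U_{ij})+b_{jn}+r_{jn}+n^{1/4}\Delta_{jn}N_j+o_P(1).$$
Here $b_{jn}$ is nonrandom, and $r_{jn}$ is the centered, normalized sum of $\tilde a_j\{F_j(y_{ij};\eta_{0j})\}-\tilde a_j(U_{ij})$. The two arguments of $\tilde a_j$ differ by at most $\Delta_{jn}$.

If $\Delta_{jn}\to0$, then $r_{jn}=o_P(1)$. Otherwise $r_{jn}=O_P(1)$ and the multiplier of $N_j$ diverges. In that case, conditioning on the data shows that deleting $r_{jn}$ from the leading terms changes their joint law by $o(1)$ in total variation.

For $j\notin S$, we have $\Delta_{jn}=O(n^{-1/2})$ and $b_{jn}\to\langle\tilde a_j,h_j\rangle$. Here $h_j\in\mathcal S_j$ has norm bounded in terms of $K$.

Apply Le Cam's third lemma to the sums in the $U_i$. It follows that the law of $(X_{0n},\dots,X_{dn})$ is within $O(\delta)+o(1)$, in bounded Lipschitz distance, of a mixture of laws of $(X_0,\dots,X_d)$ with $\theta\in\mathcal T_S$ and this $t$. The mixing is over the independent shifts $b_{jn}+n^{1/4}\Delta_{jn}N_j$ for $j\in S$. The constant in $O(\delta)$ does not depend on the sequence.

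Estimate $\tau$ by $\tau(\psi_0)+n^{-1/2}\Xi(X_{0n},\dots,X_{dn})$, with $\Xi$ truncated at $\pm K\|\nabla\tau(\psi_0)\|$. Truncation does not increase the limiting loss, and makes it bounded and Lipschitz. Letting $n\to\infty$ and then $\delta\to0$ proves (i).

**Step 4: the lower bound.** By Lemma 3(ii), any finite subset of $\Theta_s$ consists of scores of paths that lie in $\mathcal P_n(s,K)$ for large $K$. For $j\in S$, use densities proportional to $2/(1+e^{-2xh_j})$ with $x=n^{-1/2}$.

These experiments converge to the limit experiment. By Le Cam's representation theorem, limit laws of estimators are laws of randomized estimators in that experiment (van der Vaart, 1998, Chapter 9). So $R_s$ is at least the Bayes risk of every finitely supported prior on $\Theta_s$.

Add to the prior in (ii) an independent component in the finite-dimensional space $\mathcal T_\emptyset$. The two components are observed with independent noise, so their Bayes risks add. Finitely supported approximations to a diffuse normal prior make the added risk arbitrarily close to $V_0$. ∎

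We use three elementary facts for the lower bounds.

**(F1)** If $v_1,\dots,v_d$ have Gram matrix $\preceq I$, the experiment with $\theta=\sum_jb_jv_j$ can be simulated from $N(b,I)$. Apply the contraction $b\mapsto\theta$ and add independent noise.

**(F2)** Under $\theta=0$, the likelihood ratio of a mixture has second moment $\mathbb Ee^{\langle\theta,\theta'\rangle}$, where $\theta,\theta'$ are independent draws from the prior. Suppose this is at most $C_1$, and $\dot\tau\ge\delta$ with prior probability at least $c_1$. Then $R_s-V_0\ge c_1^2\delta^2/(32C_1)$ for priors as in Lemma 4(ii).

To see this, condition the prior on $\dot\tau\ge\delta$ and mix it equally with the point mass at zero. Consider the event that an estimate exceeds $\delta/2$. By Cauchy–Schwarz, it has either null probability at least $c_1^2/(4C_1)$ or probability at most $1/2$ under the conditioned prior.

**(F3)** If $S,S'$ are independent copies and $P(A\subseteq S)\le\prod_{j\in A}p_j$ for all $A$, then for $x\ge0$,
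$$\mathbb Ee^{x|S\cap S'|}=\sum_A(e^x-1)^{|A|}P(A\subseteq S)^2\le\exp\Big\{(e^x-1)\sum_jp_j^2\Big\}.$$

### B.2 Proof of Theorem 2

**Step 1: upper bound.** For $k=d$, use $X(\phi_{[d]})$ in Lemma 4(i). Otherwise use $T(g)$ with $g_B=X(\phi_B)$. For $\theta\in\mathcal T_S$,
$$g_B=\dot\tau(\theta)+W(\phi_\emptyset)+\xi_B+b_B,\qquad \xi_B=W(\phi_B-\phi_\emptyset),$$
where $b_B$ is nonrandom and vanishes for $B\supseteq S$. The error is $W(\phi_\emptyset)+T(\xi+b)$.

By (5), these two terms are independent, and each $\xi_B$ has variance at most $V_k-V_0$. The first term is centered with variance $V_0$. Lemmas 1 and 2 bound the second moment of the other by $(1+17\varepsilon_{s,k})^2(V_k-V_0)$. This proves (2) and the right side of (3).

**Step 2: lower bound.** Let $l_j$ be the norm of the functional $h\mapsto\dot\tau(\theta_j(h))$, attained at a unit vector $h_j\perp\mathcal S_j$. Fix $B$ with $|B|\le s^2$ and put $l^2=\sum_{j\in B}l_j^2$. By (6), $V(B)-V_0\le l^2/\lambda_-$. We may assume $l>0$.

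Put $w_j=l_j/l$, so that $\sum_{j\in B}w_j\le s$. Sort the $w_j$ in decreasing order and deal them in turn into $s$ groups. Each group has sum at most $\max_jw_j+s^{-1}\sum_jw_j\le2$.

Independently in each group, select at most one index, choosing $j$ with probability $w_j/2$. The selected set $S$ has size at most $s$ and satisfies (F3) with $p_j=w_j/2$. Take
$$\theta=\lambda_+^{-1/2}\sum_{j\in S}\theta_j(h_j).$$
By (F1) and (F3), the likelihood ratio has second moment at most $e^{(e-1)/4}<2$.

Also $\dot\tau(\theta)=l\lambda_+^{-1/2}Y$, where $Y=\sum_{j\in S}w_j$ satisfies $\mathbb EY=1/2$ and $\mathbb EY^2\le3/4$. The Paley–Zygmund inequality gives $P(Y\ge1/4)\ge1/12$. By (F2),
$$R_s-V_0\ge cl^2/\lambda_+\ge c\{V(B)-V_0\}/\kappa .\qquad\blacksquare$$

### B.3 Proof of Theorem 3

Let $\rho_0$ be a sufficiently large absolute constant, and write $\bar s=s/d\le1/20$. We need a Lipschitz, mean-square version of the location bound of Kotekal and Gao (2024).

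**Lemma 5.** *If $\rho>\rho_0$, there is a Lipschitz, translation-equivariant map $\hat\mu:\mathbb R^d\to\mathbb R$ such that*
$$\mathbb E\,\hat\mu(b+\xi)^2\le C\bar s^2/\log\rho$$
*for $\xi\sim N(0,I)$ and every $b$ with at most $s$ nonzero entries.*

*Proof.* Let $y=b+\xi$ and let $\mu_0$ be its median. Put $\lambda_r=2^r$, and let $L$ be the largest integer with $e^{\lambda_L^2}\le\sqrt\rho$. For $0\le r\le L$, set
$$\chi_r=\frac{e^{\lambda_r^2/2}}d\sum_je^{\mathrm i\lambda_ry_j},\qquad\mu_{r+1}=\mu_r+\lambda_r^{-1}\big[\operatorname{Im}(e^{-\mathrm i\lambda_r\mu_r}\chi_r)\big],$$
where the brackets truncate to $[-2,2]$. The map $\hat\mu=\mu_{L+1}$ is Lipschitz and equivariant, and $|\hat\mu|\le|\mu_0|+4$.

The median lies between two order statistics of $\xi$ whose ranks are within $s+1$ of $d/2$. Each has mean squared distance $O(1/d)$ from a normal quantile of absolute value at most $\min(C\bar s,1/2)$. Hence
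$$\mathbb E\mu_0^2\le C\bar s^2,\qquad\mathbb E(\mu_0^2;|\mu_0|>1)\le C/d.$$
Moreover, $|\mathbb E\chi_r-1|\le2\bar s\le1/10$ and $\operatorname{Var}\chi_r\le e^{\lambda_r^2}/d\le\bar s^2$.

Let $E$ be the event that $|\mu_0|\le1$ and all $|\chi_r-1|\le1/3$. Chebyshev's inequality and the median bounds give
$$\mathbb E(\hat\mu^2;E^c)\le C\sqrt\rho/d=C\bar s^2/\sqrt\rho.$$
On $E$ no truncation occurs, and $x_r=\lambda_r\mu_r$ satisfies
$$|x_{r+1}|\le2|x_r-\sin x_r|+2|\chi_r-1|\le|x_r|^3/3+2|\chi_r-1| .$$
By induction $|x_r|\le1$, and so
$$|x_{L+1}|\le|\mu_0|+2\sum_{r\le L}3^{r-L}|\chi_r-1|.$$
The right side has second moment $O(\bar s^2)$. Since $\lambda_{L+1}^2>\frac12\log\rho$, the lemma follows. ∎

**Step 1: a formula for $V_k$.** Permutations of the coordinates act isometrically on $\mathcal H$, preserve $\mathcal T_\emptyset$ and $\dot\tau$, and permute the maps $\theta_j$. For $0\ne h\perp\mathcal S_1$ and $b\in\mathbb R^d$, put $\theta(b)=\sum_jb_j\theta_j(h)$. By symmetry,
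$$\|\theta(b)\|^2=\alpha\|b-\bar b\mathbf 1\|^2+\beta d\bar b^2,\qquad\dot\tau(\theta(b))=l\,d\,\bar b,\tag{8}$$
where $\alpha,\beta>0$ and $l$ depend on $h$.

In (6), averaging over permutations of $B$ preserves $\dot\tau$ and does not increase the norm. We may therefore take $b=1_B$, which yields
$$V_k-V_0=\mathcal V\Big(\frac k{d-k}\Big),\qquad\mathcal V(\omega)=\sup_h\frac{d\,l^2}{\beta+\alpha/\omega}.\tag{9}$$
The function $\mathcal V$ is nondecreasing and $\mathcal V(\omega)/\omega$ is nonincreasing.

For $s\le d/20$ we have $d/(1+\omega_s)\ge8$ and $d\omega_s/(1+\omega_s)\ge c$. Thus $k^*/(d-k^*)\asymp\omega_s$, and it suffices to show that $R_s-V_0\asymp\mathcal V(\omega_s)$.

**Step 2: lower bound from a sparse prior.** Fix $h$, with its sign chosen so that $l\ge0$. We show that
$$R_s-V_0\ge c\,d\,l^2\min(\omega_s/\alpha,\ 1/\beta).\tag{10}$$
Take $b=x1_S$, where $S$ is uniform among sets of size $s$ and
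$$x^2=\min\{\alpha^{-1}\log(1+1/\rho),\ (\beta\rho)^{-1}\}.$$
By (8), $\langle\theta,\theta'\rangle\le x^2(\alpha|S\cap S'|+\beta\rho)$. Fact (F3) with $p_j=\bar s$ bounds the second moment of the likelihood ratio by $e^2$. By (F2),
$$R_s-V_0\ge c\,l^2s^2x^2=c\,d\,l^2\min\{\rho\log(1+1/\rho)/\alpha,\ 1/\beta\}.$$
This proves (10) when $\rho\le\rho_0$. It also proves it when $\rho>\rho_0$ and $\beta\ge\alpha$.

**Step 3: lower bound from moment matching.** Suppose $\rho>\rho_0$ and $\beta<\alpha$. Rescale $h$ so that $\alpha=1$. Set
$$J=\lceil\log(200\rho)\rceil,\qquad A=\sqrt J/e,\qquad\mu=\min\Big\{\frac{\bar sA}{20J},\ \frac1{5\sqrt{d\beta}}\Big\}.$$
For polynomials $p$ of degree at most $J$, Bernstein's inequality states that $|p'(x)|\le J(A^2-x^2)^{-1/2}\sup_{[-A,A]}|p|$. Hence the functional $p\mapsto p(\mu)-p(0)$ has norm at most $2J\mu/A$.

By the Hahn–Banach and Carathéodory theorems, it is represented by a finitely supported signed measure $\sigma$ on $[-A,A]$. This measure has total mass zero and variation $\|\sigma\|\le2J\mu/A\le\bar s/10$. Define
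$$\pi_0=\frac{\delta_0+\sigma_+}{1+\|\sigma\|/2},\qquad\pi_1=\frac{\delta_\mu+\sigma_-}{1+\|\sigma\|/2}.$$
Their moments agree up to order $J$, and their $r$th moments differ by at most $\bar sA^r$.

Let $\varphi$ be the standard normal density. Since $\pi_0*\varphi\ge\varphi/2$, the Hermite expansion gives
$$\chi^2(\pi_1*\varphi\,\|\,\pi_0*\varphi)\le2\bar s^2\sum_{r>J}\frac{A^{2r}}{r!}\le2\bar s^2e^{-J}\le\frac1{100d}.$$

Under the first prior, draw the $b_j$ independently from $\pi_0$. Under the second, draw the $b_j+\mu$ independently from $\pi_1$. By (F1) and (8), the two mixtures are at total variation distance at most
$$\tfrac12(e^{0.01}-1)^{1/2}+\tfrac12\mu\sqrt{d\beta}<0.2 .$$

Under either prior, $P(b_j\ne0)\le\bar s/20$. So $b$ has at most $s$ nonzero entries with probability at least $0.95$. The prior means of $\bar b$ differ by $\mu$, and under either prior
$$\frac{\operatorname{Var}\bar b}{\mu^2}\le\frac{4JA}{d\mu}\le\max\Big(\frac{80J^2}s,\frac{20JA}{\sqrt d}\Big).$$
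As $\rho\le s\le d$, this is small when $\rho_0$ is large. Then $\bar b$ is within $\mu/4$ of its mean with probability at least $0.95$.

Condition each prior on both events. The mixtures are now within $0.4$ in total variation, and the values of $\dot\tau$ are separated by $ld\mu/2$. Applying Lemma 4(ii) to the average of the two priors gives
$$R_s-V_0\ge c\,l^2d^2\mu^2\asymp d\,l^2\min(\rho/J,\ 1/\beta).$$
This is (10). Taking the supremum over $h$ proves the lower bound.

**Step 4: upper bound for $\rho\le\rho_0$.** Take $k=\min\{\max(4s,k^*),\lfloor d/2\rfloor\}$. Then $k\ge4s$ and
$$\frac k{d-k}\asymp\frac kd\asymp\omega_s\asymp\rho\log(e+1/\rho).$$
Hence $\varepsilon_{s,k}\le C$. Equations (2) and (9) give $R_s-V_0\lesssim\mathcal V(\omega_s)$.

**Step 5: additivity.** Fix $1\le k<d$ and let $|B|=k$. We have $O_j^*\phi_B=0$ for $j\in B$. By symmetry, $O_j^*\phi_B$ is the same function $a\perp\mathcal S_1$ for all such $B$ and all $j\notin B$.

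Let $v_j$ be the projection of $a(U_j)$ on $\mathcal T_{[d]}$. Comparing inner products with elements of $\mathcal T_{[d]}$ gives
$$\phi_B=\phi_{[d]}+\sum_{j\notin B}v_j .$$
The statistic $D_j=X(v_j)$ has mean $\langle a,h_j\rangle$, which vanishes for $j\notin S$.

**Step 6: upper bound for $\rho>\rho_0$.** Take $k=k^*$ and $m=d-k$. The average of the $\phi_B$ is $\bar\phi=\phi_{[d]}+m\bar v$, and $\|\bar\phi\|^2\ge V_0$ by (5).

By symmetry, $(W(v_j-\bar v))_j$ is independent of $W(\bar\phi)$. It has the law of $\sigma_0(\xi-\bar\xi\mathbf 1)$ for $\xi\sim N(0,I)$ and some $\sigma_0\ge0$. Hence
$$V_k=\|\bar\phi\|^2+\sigma_0^2mk/d,\qquad\sigma_0^2mk/d\le V_k-V_0 .$$
If $\sigma_0=0$, then $v_1=v_2$, so $a=0$ and $R_s\le V_d=V_k$.

Otherwise use the rule $X(\phi_{[d]})+m\sigma_0\hat\mu(D/\sigma_0)$. By equivariance, its error is $W(\bar\phi)$ plus an independent term distributed as $m\sigma_0\{\hat\mu(b+\xi)-\bar\xi\}$, where $b$ has at most $s$ nonzero entries. By Lemma 5 and $\omega_s\asymp k/m$, its risk is at most
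$$V_k+Cm^2\sigma_0^2\omega_s/d\le V_k+C'(V_k-V_0).$$
Lemma 4(i) completes the proof. ∎

## C Calculations for Gaussian copulas

Let $\Omega$ be the correlation matrix. Put $z_j=\Phi^{-1}(u_j)$ and $v_j=H_j(\Phi(z_j))/\varphi(z_j)$. Then
$$h_j=v_j'-z_jv_j,\qquad O_jh_j=v_j'-v_j(\Omega^{-1}z)_j.$$
Gaussian integration by parts gives $\|h_j\|^2=\mathbb Ev_j^2+\mathbb Ev_j'^2$ and
$$\Big\|\sum_jO_jh_j\Big\|^2=\mathbb E\,v^\top\Omega^{-1}v+\sum_j\mathbb Ev_j'^2\le\frac{\sum_j\|h_j\|^2}{\lambda_{\min}(\Omega)}.\tag{11}$$

**The bound on $\kappa$.** By (11), $\lambda_+\le1/\lambda_{\min}(\Omega)$. For $h_j\perp\mathcal S_j$, Lemma 3 gives
$$\Big\langle\sum_j\theta_j(h_j),\sum_jh_j(U_j)\Big\rangle=\sum_j\|h_j\|^2.$$
Entrywise powers of $\Omega$ have norm at most $\lambda_{\max}(\Omega)$. The Hermite expansion therefore gives $\|\sum_jh_j(U_j)\|^2\le\lambda_{\max}(\Omega)\sum_j\|h_j\|^2$. By Cauchy–Schwarz, $\lambda_-\ge1/\lambda_{\max}(\Omega)$.

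**Proof of Corollary 1.** Constants may now depend on $\psi_0$ and $\mathcal S_1$.

**Step 1: lower bound on $V_k$.** Write $z_j=\sqrt{1-\psi}\,(f+\xi_j)$, with independent $f\sim N(0,\psi/(1-\psi))$ and $\xi_j\sim N(0,1)$. Consider the submodel in which each cut column is a fixed increasing function of $f+\xi_j$, and the other marginals are fixed.

Revealing $f$ can only increase the information about $\psi$. After this, $f$ and each uncut column contribute a constant, and the cut columns contribute nothing. Hence $V_k\ge c/(d-k+1)$.

**Step 2: upper bounds on $V_0$ and $V_d$.** By symmetrization, it suffices to consider $\theta=t\dot\ell+\sum_jO_jh$. Let $x(z^2-1)$ be the second Hermite component of $h$, and let $h_{\ge3}$ be the sum of its higher components.

Each $O_j$ is a Gaussian divergence and maps Hermite degree $r$ into the $r$th Wiener chaos. The score $\dot\ell$ lies in the second chaos. The second-chaos part of $\theta$ is the normal score for moving the correlation by $t$ and all log standard deviations by $x$. Its Fisher information, together with (11), gives
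$$\|\theta\|^2\ge\frac12\Big(2x+\frac{(d-1)t}{1+(d-1)\psi_0}\Big)^2+\frac{d-1}2\Big(2x-\frac t{1-\psi_0}\Big)^2+\frac{2d}3\|h_{\ge3}\|^2 .$$
The first two terms sum to at least $ct^2$, so $V_d\le C$.

On the finite-dimensional space $\mathcal S_1$, the hypothesis says that $h_{\ge3}=0$ forces $x=0$. Thus $|x|\le C\|h_{\ge3}\|$ there. The last two terms then sum to at least $cdt^2$, so $V_0\le C/d$.

**Step 3: the function $\mathcal V$.** In (8), $l=-d^{-1}\langle\phi_\emptyset,\sum_jO_jh\rangle$. By (11), $dl^2\le V_0\|h\|^2/(1-\psi_0)$. By (7),
$$2\alpha=\|\theta_1(h)-\theta_2(h)\|^2\ge\|h\|^2.$$
Equation (9) now gives $\mathcal V(\omega)\le C\omega/d$.

Conversely, for $\omega\le d-1$ and large $d$, Steps 1 and 2 give
$$\mathcal V(\omega)\ge\frac{\omega}{d-1}\,\mathcal V(d-1)=\frac{\omega\,(V_{d-1}-V_0)}{d-1}\ge\frac{c\,\omega}d .$$
So $\mathcal V(\omega)\asymp\omega V_0$ on this range. The corollary follows from (9) and Theorem 3. ∎
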